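\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tsup}{T_{\sup}}
\newcommand{\Tavg}{T_{\mathrm{avg}}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\subopt}{SubOpt}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Offline Contextual Dueling Bandits without a Reward Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

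\begin{document}
\maketitle

\begin{abstract}
Learning from pairwise preferences usually relies on a reward model. A prominent alternative is to seek, in each context, a randomized action that no other action beats. With a single context, self-play finds one at essentially no extra cost in comparisons. We show that this fails when the policy must generalize across contexts, even if the agent chooses the contexts. For $\nu$-smooth preferences with $p$-dimensional contexts and $q$-dimensional actions, the minimax number of comparisons is $\eps^{-2-d_*/\nu+o(1)}$, where $d_*=p+q+\min\{q,p(\nu-1)_+\}$. A reward model would give dimension $p+q$. When $\nu>1+q/p$, finding the policy is, up to a constant factor, as hard as estimating the entire preference function. We prove corresponding results for Mat\'ern, squared exponential and linear kernels. We also show that the extra cost disappears when preference cycles come from disagreement among raters who each have a smooth reward.
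\end{abstract}

\section{Introduction}

Human judgments are often collected as comparisons: a rater reads a prompt and says which of two responses is better. These comparisons are expensive, so it matters how many are needed to obtain a good policy. The party collecting them can usually choose the prompts as well as the responses. \citet{mehta2023} formalized this as the \emph{offline contextual dueling bandit}, and asked for a policy that is nearly optimal in every context.

A preference is a function of a context and \emph{two} actions. The main device of \citet{mehta2023} is to eliminate one action. They compare against a uniformly random opponent and learn the resulting Borda function, so that they pay for the complexity of $\X\times\A$ and not of $\X\times\A\times\A$. This is sound when preferences come from a reward function. They point out that it leaves the freedom to choose the opponent unused.

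Without a reward function, preferences can have cycles, and the maximizer of the Borda function can lose badly to another action. The standard goal is then a \emph{von Neumann winner}, a distribution over actions that no action beats \citep{dudik2015}. This is also the goal of Nash learning from human feedback \citep{munos2024}. One might expect a well-chosen opponent to restore the saving, because in a single context self-play finds a von Neumann winner while paying for only one copy of $\A$. We ask whether, by choosing contexts and opponents adaptively, an agent can learn such a policy at the cost of $\X\times\A$.

In this work we determine the minimax exponent, and the answer is no whenever preferences are smoother than Lipschitz. With smoothness $\nu$, context dimension $p$ and action dimension $q$, accuracy $\eps$ takes $\eps^{-2-d_*/\nu+o(1)}$ comparisons, where
\begin{equation}\label{eq:dstar}
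d_*=\begin{cases}
p+q, & \nu\le 1,\\
\nu p+q, & 1\le \nu\le 1+q/p,\\
p+2q, & \nu\ge 1+q/p.
\end{cases}
\end{equation}
In the first two regimes it is optimal to solve each context of a grid separately and share nothing between them. In the third it is optimal to estimate the whole preference function from a fixed design. No combination of adaptivity and generalization improves on the exponent of the better of these two methods, even if the policy only has to be good on average over contexts. The lower bound is our main contribution. It rests on a smooth game whose approximate equilibria are forced to compute the low-order digits of the context. We complement it by showing that dimension $p+q$ suffices for any population of raters with smooth rewards and links.

\section{Related Work}

\paragraph{Learning from Comparative Feedback}
\citet{munos2024} and \citet{swamy2024} replace reward modeling by equilibrium computation. \citet{wang2023} reduce learning a von Neumann winner to multi-agent reinforcement learning, and \citet{nan2026} study exploration for the regularized objective. With a reward model, \citet{kayal2025} obtain kernelized sample complexities of the same order as under numerical feedback, and \citet{sharma2026} treat Lipschitz rewards. Our results compare the two approaches at equal smoothness.

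\paragraph{Dueling Bandits}
\citet{dudik2015} introduced contextual von Neumann winners and bounded regret in terms of the size of a policy class. \citet{saha2022} bound it by the cost of online regression of the whole preference function. Their bound is optimal for worst-case finite classes but is loose for a single context, so it does not say whether that regression is necessary for a given class. In a single game with $K$ actions, sampled self-play needs only $\tilde O(K/\eps^2)$ queries \citep{grigoriadis1995}. Self-play with adversarial kernel bandit algorithms \citep{zhang2026} gives a continuous analogue. The closest lower bound we know of is due to \citet{zhang2020}. They show that tabular Markov games cost the product of the two action counts when the rewards are revealed only after sampling. In our problem nothing is withheld, and the games to be solved form a single smooth family with as few as one parameter. We know of no earlier minimax rate for this setting.

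\paragraph{Offline Contextual Optimization}
Choosing contexts during training goes back to \citet{char2019}, and \citet{li2023} obtained guarantees for the worst context. \citet{mehta2023,mehta2023b} combined this with the Borda reduction of \citet{xu2020}. All of these works assume a reward function.

\paragraph{Techniques}
Our upper bounds combine known tools: local polynomial estimation \citep{stone1982}, self-play \citep{grigoriadis1995,freund1999} and sparse grids \citep{smolyak1963}. The lower bound hides small bumps, as in \citet{scarlett2017}. It also uses the classical encoding of linear constraints by symmetric games \citep{gale1950,dantzig1951} and pairwise variables in the style of \citet{sherali1990}. \citet{murty1980} showed that the exact solution of a small parametric linear program can change exponentially often. We need a version of this phenomenon that holds for every $\eps$-approximate solution and changes nearly $1/\eps$ times.

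\section{Problem Setting}\label{s:setting}

Let $\X=[0,1]^p$ and $\A=[0,1]^q$ with $p,q\ge1$, and put $D=p+2q$. An instance is a preference function $f:\X\times\A\times\A\to[0,1]$ with $f(x,a,b)+f(x,b,a)=1$. We write $g=f-\frac12$, which is skew-symmetric in $(a,b)$. In each of $T$ rounds the agent picks $(x_t,a_t,b_t)$, using past outcomes and internal randomness, and sees a fresh Bernoulli variable with mean $f(x_t,a_t,b_t)$. It then returns a measurable policy $\pi$ that assigns a distribution over $\A$ to each context.

When a measure appears as the argument of a function, we integrate against it. Define
\[
\gap(x,\mu)=\max_{a\in\A} g(x,a,\mu),\qquad \subopt(\pi)=\sup_{x\in\X}\gap(x,\pi(x)).
\]
The gap is nonnegative because $g(x,\mu,\mu)=0$. A von Neumann winner is a distribution with gap zero, and one exists by the minimax theorem. If $f(x,a,b)=\sigma(r(x,a)-r(x,b))$ and the link $\sigma$ has slope bounded above and away from zero on the relevant range, then $\subopt$ agrees up to constants with the reward suboptimality of \citet{mehta2023}.

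For a class of instances, let $\Tsup(\eps)$ be the least $T$ for which some algorithm achieves $\subopt(\pi)\le\eps$ with probability at least $3/4$ on every instance. Define $\Tavg(\eps)\le \Tsup(\eps)$ in the same way, with $\int_\X\gap(x,\pi(x))\,dx$ in place of $\subopt(\pi)$.

We consider three alternative assumptions. The H\"older norm $\|\cdot\|_{C^\nu}$ bounds the derivatives up to order $\lceil\nu\rceil-1$, together with the H\"older seminorm of exponent $\nu-\lceil\nu\rceil+1$ of the highest ones.

\begin{assumption}\label{ass:holder}
$\|g\|_{C^\nu}\le B$.
\end{assumption}

\begin{assumption}\label{ass:kernel}
$g$ has norm at most $B$ in the reproducing kernel Hilbert space (RKHS) of a given kernel on $[0,1]^D$.
\end{assumption}

The RKHS of the Mat\'ern-$\nu$ kernel on $[0,1]^d$ is the Sobolev space $H^{\nu+d/2}$, with an equivalent norm \citep{wendland2005}. The RKHS of the squared exponential kernel $e^{-|z-z'|^2/2}$ consists of the functions $e^{-|z|^2/2}\sum_\alpha c_\alpha z^\alpha$, with squared norm $\sum_\alpha \alpha!\,c_\alpha^2$ \citep{steinwart2006}.

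The last assumption says that each comparison is made by a random rater who has a reward function. The aggregate preferences may have cycles.

\begin{assumption}\label{ass:pop}
$f(x,a,b)=\E[\sigma(r(x,a)-r(x,b))]$ for a random pair $(\sigma,r)$ with unknown law. Almost surely $\|r\|_{C^\nu}\le B$, the link $\sigma:\mathbb R\to[0,1]$ satisfies $\sigma(u)+\sigma(-u)=1$, and its derivatives of orders $1,\dots,2\lceil\nu\rceil+2$ are bounded by $B$.
\end{assumption}

The parameters $p,q,\nu,B$ are fixed and known, constants $c,C$ may depend on them, and $\eps\to0$.

\section{Method and Analysis}

Our algorithm runs the cheaper of two simple procedures. The first generalizes across contexts but does not adapt. The second adapts its opponents but treats contexts separately.

\subsection{Estimating the Preference Function}\label{s:estimate}

Divide $[0,1]^d$, $d\le D$, into cells of side $h$. Let $\I_h$ be tensor-product polynomial interpolation of degree $\lceil\nu+D/2\rceil$ on a regular grid in each cell. It uses $O(h^{-d})$ nodes, and
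\begin{equation}\label{eq:interp}
\|\I_hu\|_\infty\le C\max_{\text{nodes}}|u|,\qquad \|u-\I_hu\|_\infty\le Ch^\nu\|u\|_{C^\nu}.
\end{equation}
Let $\A_0\subset\A$ be a grid of size $\mathrm{poly}(1/\eps)$, fine enough that rounding an action to it changes $g$ by at most $\eps/4$. Given an estimate $\hat g$, we return
\begin{equation}\label{eq:plugin}
\pi(x)\in\argmin_{\mu\text{ on }\A_0}\ \max_{a\in\A_0}\hat g(x,a,\mu).
\end{equation}
The true game on $\A_0$ has value zero. Hence $\|\hat g-g\|_\infty\le\eps/4$ implies $\subopt(\pi)\le\eps$.

\subsection{Selecting Contexts and Opponents}

Let $\X_0$ be a grid of $O(\eps^{-p/\min(\nu,1)})$ contexts, fine enough that rounding a context to it changes $g$ by at most $\eps/4$. At each $x\in\X_0$ we run exponential weights against itself. Every round draws one opponent from the current distribution and compares it with each interpolation node of $\A$. Algorithm~\ref{alg} combines the two procedures.

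\begin{algorithm}[h]
\caption{Grid or Self-Play}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\eps,\delta$. Set $h=1/\lceil C\eps^{-1/\nu}\rceil$, $n_0=\lceil C\eps^{-2}\log\frac1{\eps\delta}\rceil$ and $\alpha=\sqrt{\log|\A_0|/n_0}$.
\IF{$\nu\ge1+q/p$}
\STATE Query each node of $\I_h$ in $\X\times\A\times\A$ exactly $n_0$ times.
\STATE Let $\hat g$ interpolate the empirical means minus $\frac12$, and output \eqref{eq:plugin}.
\ELSE
\FOR{$x\in\X_0$ and $t=1,\dots,n_0$}
\STATE Draw $b$ from the distribution $\mu_{x,t}\propto\exp(\alpha\sum_{t'<t}\hat u_{x,t'})$ on $\A_0$.
\STATE Query $(x,a,b)$ once for each node $a$ of $\I_h$ in $\A$.
\STATE Let $\hat u_{x,t}$ interpolate the outcomes minus $\frac12$.
\ENDFOR
\STATE Output $\pi(x)=\frac1{n_0}\sum_t\mu_{x',t}$, where $x'\in\X_0$ is nearest to $x$.
\ENDIF
\end{algorithmic}
\end{algorithm}

\subsection{Bounding the Number of Comparisons}

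We can now state the main result, with $d_*$ as in \eqref{eq:dstar}.

\begin{theorem}\label{thm:main}
Let $\nu>0$. Under Assumption~\ref{ass:holder}, Algorithm~\ref{alg} uses $O(\eps^{-2-d_*/\nu}\log\frac1{\eps\delta})$ comparisons and achieves $\subopt(\pi)\le\eps$ with probability at least $1-\delta$. This exponent is optimal for both criteria:
\[
\Tsup(\eps)=\eps^{-2-d_*/\nu+o(1)},\qquad \Tavg(\eps)=\eps^{-2-d_*/\nu+o(1)}.
\]
If $\nu>1+q/p$, then more precisely
\[
\Tsup(\eps)=\Theta\big(\eps^{-2-(p+2q)/\nu}\log(1/\eps)\big).
\]
\end{theorem}

The last expression is also the cost of estimating all of $f$ to uniform accuracy $\eps$ \citep{stone1982}.

\paragraph{Proof Sketch.}
A smooth bump of height about $\eps$ occupies a cell $I\times J\times Q$ of side $h\approx\eps^{1/\nu}$. It makes the actions in $J$ slightly better against those in $Q$, at contexts in $I$. Self-play ignores most such bumps, since they matter only if the policy plays $Q$ somewhere in $I$. For $\nu>1$, however, the cell $I$ contains $(h/\eps)^p$ contexts that are $\eps$ apart. We build a game whose equilibrium visits nearly $\min\{h^{-q},(h/\eps)^p\}$ different cells $Q$ inside each of a constant fraction of the cells $I$.

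The difficulty is that the payoffs must vary slowly while the equilibrium moves this fast. We first use a rock-paper-scissors cycle to make every approximate equilibrium solve a system of linear inequalities. We then give a small system, with coefficients affine in $x$, whose approximate solutions must spell out the digits of $x$ almost down to scale $\eps$. Because the system is small, it can be embedded smoothly. Further inequalities copy the low-order digits of $x$ into the address of $Q$. For each pair $(I,Q)$ that occurs, the agent must then search about $h^{-q}$ cells $J$, at a cost of $\eps^{-2}$ each. Appendix~\ref{a:main} has the full proof.

\paragraph{Concrete Performance Bounds.}
The same construction determines the rates for common kernels. The proof is in Appendix~\ref{a:kernels}.

\begin{theorem}\label{thm:kernels}\leavevmode
\begin{enumerate}
\item[(a)] Under Assumption~\ref{ass:kernel} with the Mat\'ern-$\nu$ kernel and $\nu>3$, $\Tsup(\eps)=\eps^{-2-d_*/\nu+o(1)}$.
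\item[(b)] Under Assumption~\ref{ass:kernel} with the squared exponential kernel, $\Tsup(\eps)=\eps^{-2}(\log\frac1\eps)^{p+2q+o(1)}$.
\item[(c)] If there are $K\ge4$ actions, $\X=[0,1]$ and $f$ is affine in $x$, then $\Tsup(\eps)$ is $K\min\{K,1/\eps\}/\eps^2$ up to a factor $O(\log(K/\eps))$.
\end{enumerate}
\end{theorem}

For comparison, the Borda function is an average of the slices $f(\cdot,\cdot,b)$ and inherits their smoothness. Interpolating it takes $\tilde O(\eps^{-2-(p+q)/\nu})$ comparisons in Theorem~\ref{thm:main} and in (a), $\eps^{-2}(\log\frac1\eps)^{p+q+o(1)}$ in (b), and $\tilde O(K/\eps^2)$ in (c). Part (c) shows that a single scalar context, entering linearly, raises the cost of equilibrium learning from $K/\eps^2$ to $K^2/\eps^2$ once $\eps\le1/K$.

\subsection{Populations of Raters}

The presence of cycles does not by itself cause the extra cost.

\begin{theorem}\label{thm:pop}
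Let $\nu>0$. Under Assumption~\ref{ass:pop}, $\Tsup(\eps)$ is $\eps^{-2-(p+q)/\nu}$ up to logarithmic factors. The upper bound is attained by a fixed design, and the lower bound holds for a single rater with a known link.
\end{theorem}

The preference function of such a population is a superposition of products of a smooth function of $(x,a)$ and a smooth function of $(x,b)$. A sparse grid of action pairs is therefore enough to recover all of it. Appendix~\ref{a:pop} gives the details.

\section{Conclusion and Future Work}

We determined the exponent of the number of comparisons needed to learn a contextual von Neumann winner from smooth preferences. Beyond Lipschitz smoothness, giving up the reward model has a polynomial cost that no choice of contexts and opponents removes. The cost vanishes for populations of raters with smooth rewards and links.

Some gaps remain. For $1<\nu\le1+q/p$ our bounds differ by a factor $\eps^{-o(1)}$, and the Mat\'ern case $\nu\le3$ is open. The results are asymptotic in fixed dimension. Finally, the hard instances are deliberately engineered. It would be valuable to know how quickly equilibria move with the prompt in real preference data, and to design algorithms that adapt to that speed.

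\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{a:main}

We first prove a testing bound and a reduction from linear inequalities to games. We then construct the hard instances and assemble the proof.

Fix a smooth $\varphi:\mathbb R\to[0,1]$ with compact support in $(0,1)$ that equals $1$ on $[\frac14,\frac34]$. For a cell $Q$ of side $h$ with lower corner $z$, put $\varphi_Q(y)=\prod_c\varphi((y_c-z_c)/h)$. Let $s=\nu+D/2$. We use the standard interpolation inequalities in the following form. If $W\ge1$ and $|\partial^\alpha u|\le AW^{|\alpha|}$ on $[0,1]^D$ for all $|\alpha|\le\lceil s\rceil$, then
\begin{equation}\label{eq:norms}
\|u\|_{C^\nu}\le CAW^\nu,\qquad \|u\|_{H^s}\le CAW^s\operatorname{vol}(\operatorname{supp}u)^{1/2}.
\end{equation}

\subsection{Two general lemmas}

A \emph{bump family} with parameters $(N,R,\Delta)$ consists of instances $g_\theta$, $\theta\in\{0,\dots,R\}^N$, with $|g_\theta|\le\frac14$ and the following property. Changing $\theta_\gamma$ from $0$ to $J$ changes $g_\theta$ by at most $\Delta$, and only on a set $U_{\gamma J}$ that does not depend on $\theta$. Every query lies in at most two of these sets.

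The family is \emph{$\eps$-readable} if there are disjoint nonempty sets $X_1,\dots,X_N\subset\X$ and a rule, independent of $\theta$, that recovers the bit $\one\{\theta_\gamma\ne0\}$ from any distribution whose gap at some $x\in X_\gamma$ is at most $\eps$.

\begin{lemma}\label{lem:testing}
Consider an $\eps$-readable bump family and an algorithm that makes $T$ comparisons. For an absolute constant $c>0$:
\begin{enumerate}
\item[(a)] If $\subopt(\pi)\le\eps$ with probability at least $2/3$ for every $\theta$ with at most one nonzero entry, then $T\ge cNR/\Delta^2$.
\item[(b)] If this holds for every $\theta$, and $N\ge16$, then $T\ge cNR\log(N)/\Delta^2$.
\item[(c)] Suppose each $X_\gamma$ has volume $V/N>0$. If the average gap is at most $V\eps/24$ with probability at least $3/4$ for every $\theta$, then $T\ge cNR/\Delta^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $n_{\gamma J}$ count the queries in $U_{\gamma J}$, so that $\sum_{\gamma,J} n_{\gamma J}\le2T$. Suppose $\theta^0$ and $\theta^1$ differ only in entry $\gamma$, where they equal $0$ and $J$. All Bernoulli means lie in $[\frac14,\frac34]$, so the chain rule gives
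\[
\KL(\Prob_{\theta^0}\|\Prob_{\theta^1})\le6\Delta^2\,\E_{\theta^0}n_{\gamma J}.
\]
For (a), take $\theta^0=0$ and a pair $(\gamma,J)$ with $\E_0n_{\gamma J}\le2T/(NR)$. Readability makes the total variation distance at least $1/3$, and Pinsker's inequality finishes the proof.

For (b) and (c), draw the entries of $\theta$ independently, each equal to $0$ with probability $\frac12$ and otherwise uniform on $[R]$. Draw $\gamma$ and $J$ uniformly and independently. Obtain $\theta^0,\theta^1$ from $\theta$ by setting entry $\gamma$ to $0$ and to $J$. Then $(\theta^0,\gamma)$ and $(\theta^1,\gamma)$ are distributed as $(\theta,\gamma)$ conditioned on $\theta_\gamma=0$ and on $\theta_\gamma\ne0$, respectively. Both events have probability $\frac12$. In particular,
\begin{equation}\label{eq:avgkl}
\E\KL(\Prob_{\theta^0}\|\Prob_{\theta^1})\le24\Delta^2T/(NR).
\end{equation}

In (b), read each bit at a fixed point of its set $X_\gamma$, and let $F$ be the event that the result is the bit vector of $\theta^0$. Then $\Prob_{\theta^0}(F)\ge2/3$. Under $\theta^1$, the event $F$ says that bit $\gamma$ is the only wrong bit. For a fixed instance these $N$ events are disjoint, so $\E\,\Prob_{\theta^1}(F)\le2/N$. By data processing and Jensen's inequality, the left side of \eqref{eq:avgkl} is at least $\frac23\log(N/2)-\log2\ge c\log N$.

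In (c), read each bit by a majority vote over $X_\gamma$. When the algorithm succeeds, the gap exceeds $\eps$ on a set of volume at most $V/24$, so at most $N/12$ bits are wrong. The expected fraction of wrong bits is thus at most $\frac14+\frac1{12}=\frac13$. It follows that the expected total variation distance between $\Prob_{\theta^0}$ and $\Prob_{\theta^1}$ is at least $\frac13$. By Pinsker's inequality, the left side of \eqref{eq:avgkl} is at least $2/9$.
\end{proof}

The next lemma turns finitely many constraints $C_e(x,\mu)\le0$ into a game. Let $\chi_1,\chi_2,\chi_3:\A\to[0,1]$ sum to one, with $\chi_3=1$ at some action. For each constraint $e$, let $\beta_e:\A\to[0,1]$ vanish outside $\{\chi_1=1\}$ and equal $1$ at some action $a_e$. Suppose the $\beta_e$ have disjoint supports. For $c_0>0$ define
\begin{equation}\label{eq:game}
\begin{aligned}
G(x,a,b)&=\chi_1(a)\chi_2(b)+\chi_2(a)\chi_3(b)+\chi_3(a)\chi_1(b)+\sum_e\beta_e(a)\chi_2(b)C_e(x,b),\\
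g(x,a,b)&=c_0\big(G(x,a,b)-G(x,b,a)\big).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:game}
Let $0<\xi\le1$, and let $\pi$ be a distribution with $\gap(x,\pi)\le c_0\xi/12$. Put $S=\chi_2(\pi)-\chi_3(\pi)$.
\begin{enumerate}
\item[(i)] If some distribution $\mu$ on $\{\chi_2=1\}$ has $C_e(x,\mu)\le0$ for all $e$, then $S\ge-\xi/6$.
\item[(ii)] If $S\ge-\xi/6$, then some distribution $\mu$ on $\{\chi_2>0\}$ has $C_e(x,\mu)\le\xi$ for all $e$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $m_i=\chi_i(\pi)$. Playing an action with $\chi_3=1$ against $\pi$ gives $m_1-m_2\le\xi/12$.

(i) Playing $\mu$ against $\pi$ gives $m_3-m_1-\sum_e\beta_e(\pi)C_e(x,\mu)\le\xi/12$. Hence $m_3-m_1\le\xi/12$. Adding the bound on $m_1-m_2$ proves the claim.

(ii) We have $m_2\ge m_1-\xi/12$ and $m_2\ge m_3-\xi/6$, so $m_2\ge1/4$. Playing $a_e$ gives $S+\int\chi_2C_e\,d\pi\le\xi/12$, so $\int\chi_2C_e\,d\pi\le\xi/4$. Take $d\mu=\chi_2\,d\pi/m_2$.
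\end{proof}

Thus the test $S\ge-\xi/6$ distinguishes an exactly feasible system from one that is infeasible even with slack $\xi$.

\subsection{Instances with a reward function}

\begin{lemma}\label{lem:reward}
For every $\nu>0$, $\Tavg(\eps)\ge c\,\eps^{-2-(p+q)/\nu}$ under Assumption~\ref{ass:holder}. The same holds under Assumption~\ref{ass:pop} with a single rater and a known link.
\end{lemma}

\begin{proof}
Let $1/h$ be an even integer. Index the entries of $\theta$ by the $N=h^{-p}$ context cells $I$, and their nonzero values by the $R=h^{-q}/2$ action cells in $\{a_1\ge\frac12\}$. Put $\chi(a)=\varphi(2a_1)$ and
\[
r_\theta(x,a)=c_0h^\nu\Big(\chi(a)+2\sum_{I:\theta_I\ne0}\varphi_I(x)\varphi_{\theta_I}(a)\Big),\qquad g_\theta(x,a,b)=c_0\big(r_\theta(x,a)-r_\theta(x,b)\big).
\]
For small $c_0$ both assumptions hold by \eqref{eq:norms}, with a smooth link that is linear with slope $c_0$ on $[-1,1]$. This is a bump family with $\Delta=2c_0^2h^\nu$.

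Let $X_I$ be the central cube of side $h/2$ in $I$, and measure gaps on $X_I$ in units of $c_0^2h^\nu$. The gap of $\mu$ is $1-\chi(\mu)$ if $\theta_I=0$. Otherwise it is $2-\chi(\mu)-2\varphi_{\theta_I}(\mu)\ge\chi(\mu)$. The test $\chi(\mu)>\frac12$ therefore makes the family $(c_0^2h^\nu/3)$-readable. Apply Lemma~\ref{lem:testing}(c) with $V=2^{-p}$.
\end{proof}

\subsection{A game that computes the digits of the context}\label{a:construction}

\paragraph{Parameters.}
Let $\nu>1$. Fix an integer $\ell\ge2$ so large that
\[
k:=\lfloor\nu\ell-2s\rfloor-6>\ell,\qquad\text{and put}\qquad n=\min\{q\ell,\ p(k-\ell)\}.
\]
Let $M$ be a multiple of $4$ that tends to infinity. From now on constants may depend on $\ell$, but not on $M$. Set
\[
h=M^{-\ell},\qquad \eta=h^\nu,\qquad \omega=M^{-2s-2},\qquad \tau=M^{-k-4},\qquad \xi=\frac{\eta}{8q\ell}.
\]
The choice of $k$ gives $\xi\le\eta\le\omega\tau$.

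\paragraph{Digits and targets.}
The \emph{position} $\kappa=(c,j)$ refers to the $j$th base-$M$ digit of coordinate $c$, and $j$ is its \emph{depth}. Write $d_\kappa$ for that digit of the context $x$. Call $x$ \emph{regular} if all its digits of depth at most $k+1$ lie in $\{M/4,\dots,3M/4-1\}$. Regular contexts have total volume $V=2^{-p(k+1)}$. Their fractional parts satisfy
\begin{equation}\label{eq:regular}
\{M^jx_c\}\in[\tfrac14,\tfrac34]\qquad(0\le j\le k).
\end{equation}

For $t=1,\dots,n$, choose distinct context positions and distinct action positions with respective depths
\begin{equation}\label{eq:depths}
j_t=\ell+\lceil t/p\rceil\in\{\ell+1,\dots,k\},\qquad i_t=\ell-\lfloor(n-t)/q\rfloor\in\{1,\dots,\ell\}.
\end{equation}
This is possible because each context depth is used at most $p$ times and each action depth at most $q$ times. When $t$ stands in place of a position, it means the $t$th chosen context position.

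For regular $x$, let $I(x)$ be the context cell of side $h$ that contains $x$. Let $Q(x)$ be the action cell of side $h$ whose digit at the $t$th chosen action position is $d_t$, and whose other digits of depth at most $\ell$ are $M/2$. Then $Q(x)\subset[\frac14,\frac34]^q$. Let $y(x)$ be its center. Since $j_t>\ell$, the pair $\gamma=(I(x),Q(x))$ takes
\[
N=(M/2)^{p\ell+n}
\]
values. The sets $X_\gamma$ of regular contexts on which it takes these values have equal volume.

\paragraph{Variables.}
We encode variables by the mass that a distribution $\mu$ puts on small regions of $\A$. Take variables $w_\kappa(u)$ and $\lambda_{\kappa\kappa'}(u,v)$ for all context positions $\kappa,\kappa'$ of depth at most $k$ and all digits $u,v\in\{0,\dots,M-1\}$. There are $m=O(M^2)$ of them. Divide $[0.9,1]$ into $m$ equal intervals, one per variable. The value of a variable is $2m\int\rho(b_1)\,d\mu(b)\ge0$, where $\rho$ is $\varphi$ rescaled to its interval.

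Let $\chi_0:\A\to[0,1]$ be smooth, equal to $1$ for $b_1\le0.8$ and to $0$ for $b_1\ge0.9$. Define the measure $d\bar\mu=2\chi_0\,d\mu$. This is the part of $\mu$ that we will force into $Q(x)$.

\paragraph{Constraints.}
Because $\mu$ has mass one, each inequality below can be written as $C(x,\mu)\le0$. An equation counts as two inequalities. To give a constraint a \emph{weight} is to multiply $C$ by it.

The first constraints have weight $\omega$. For all $\kappa,\kappa',u,v$,
\begin{equation}\label{eq:C1}
\bar\mu(\A)=1,\quad\sum_uw_\kappa(u)=1,\quad\sum_v\lambda_{\kappa\kappa'}(u,v)=w_\kappa(u),\quad\sum_u\lambda_{\kappa\kappa'}(u,v)=w_{\kappa'}(v).
\end{equation}
For all $\kappa=(c,j)$ and $v$,
\begin{equation}\label{eq:C2}
0\le(x_c-vM^{-j})\,w_\kappa(v)-\sum_{i<j}M^{-i}\sum_uu\,\lambda_{(c,i)\kappa}(u,v)\le M^{-j}w_\kappa(v).
\end{equation}

The next constraints have weight $\eta$. For an action position $(c,i)$ with $i\le\ell$, let $\psi_{c,i,v}(b)$ equal $\varphi(\{M^ib_c\})$ if the $i$th digit of $b_c$ is $v$, and zero otherwise. This function is smooth. For all $v$ we require
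\begin{equation}\label{eq:C3}
\int\psi_{c,i,v}\,d\bar\mu\ \ge\
\begin{cases}
w_t(v)&\text{if $(c,i)$ is the $t$th chosen action position},\\
\one\{v=M/2\}&\text{if $(c,i)$ was not chosen}.
\end{cases}
\end{equation}

Only the last constraints depend on $\theta$. The nonzero values of $\theta_\gamma$ are the $R\ge ch^{-q}$ action cells $J$ of side $h$ inside $\{0.05\le a_1\le0.1\}$. For each such $J$ we include
\begin{equation}\label{eq:C4}
C_J(x,b)=\eta\sum_{(I,Q):\ \theta_{(I,Q)}=J}\varphi_I(x)\varphi_Q(b).
\end{equation}

\paragraph{The instances.}
Fix a smooth partition of unity in the coordinate $a_1$, with $\chi_1=1$ on $[0,0.1]$, $\chi_3=1$ at $0.15$, and $\chi_2=1$ on $[0.2,1]$. For the $O(M)$ constraints \eqref{eq:C1}--\eqref{eq:C3}, let the $\beta_e$ be copies of $\varphi(a_1)$ rescaled to equal subintervals of $[0,0.05]$. For \eqref{eq:C4}, let $\beta_J=\varphi_J$. Define $g_\theta$ by \eqref{eq:game}.

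The key property is that errors in the digits grow by only a constant factor per digit, when each is measured at its own scale.

\begin{lemma}\label{lem:digits}
Let $x$ be regular. If nonnegative variables satisfy \eqref{eq:C1} and \eqref{eq:C2} up to additive error $\tau$, then for every $\kappa=(c,j)$ with $j\le k$,
\[
\sum_v|v-d_\kappa|\,w_\kappa(v)\le4\cdot5^jM^{j+1}\tau.
\]
\end{lemma}

\begin{proof}
Fix $c$ and index positions by depth. Put $E_j=M^{-j}\sum_v|v-d_j|w_j(v)$. In \eqref{eq:C2}, write $u=d_i+(u-d_i)$ and replace $\sum_u\lambda_{ij}(u,v)$ by $w_j(v)$. Since $\sum_{i<j}M^{-i}d_i\le1$, this changes the middle expression by at most $\tau$. It becomes
\[
M^{-j}\big(d_j-v+\{M^jx_c\}\big)w_j(v)-\sum_{i<j}M^{-i}\sum_u(u-d_i)\lambda_{ij}(u,v),
\]
which therefore lies within $2\tau$ of the interval $[0,M^{-j}w_j(v)]$. By \eqref{eq:regular}, the number $d_j-v+\{M^jx_c\}$ is at distance at least $|v-d_j|/4$ from $[0,1]$. Thus
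\[
\tfrac14M^{-j}|v-d_j|\,w_j(v)\le2\tau+\sum_{i<j}M^{-i}\sum_u|u-d_i|\,\lambda_{ij}(u,v).
\]
Sum over $v$. Using $\sum_v\lambda_{ij}(u,v)\le w_i(u)+\tau$, $\sum_u|u-d_i|\le M^2$ and $\sum_{i\ge1}M^{-i}\le2/M$, we get
\[
E_j\le4\Big(4M\tau+\sum_{i<j}E_i\Big).
\]
The quantity in parentheses starts at $4M\tau$ and grows by a factor of at most $5$ with each $j$. Hence $E_j\le16\cdot5^{j-1}M\tau$.
\end{proof}

\begin{lemma}\label{lem:family}
For a small constant $c_0$ and all large $M$, the $g_\theta$ satisfy Assumption~\ref{ass:holder}. They form a bump family with parameters $(N,R,c_0\eta)$ that is $\eps_M$-readable for $\eps_M=c_0\xi/12$. Moreover, $|\partial^\alpha g_\theta|\le C_\alpha h^{-|\alpha|}$ for every $\alpha$.
\end{lemma}

\begin{proof}
\emph{Smoothness.} The functions $2m\rho$ have disjoint supports and enter each constraint with bounded coefficients that are affine in $x$. The $\beta_e$ also have disjoint supports, as do the bumps in \eqref{eq:C4}. Recall that $\eta\le\omega$ and $M^2\le1/h$. It follows that $G$ is a fixed smooth function plus two terms.
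\begin{itemize}
\item The first collects \eqref{eq:C1}, \eqref{eq:C2} and the right side of \eqref{eq:C3}. Its derivatives are bounded by $C_\alpha\omega M^{2+2|\alpha|}$. By \eqref{eq:norms}, its $C^\nu$ and $H^s$ norms are $O(\omega M^{2+2s})=O(1)$.
\item The second collects the left side of \eqref{eq:C3} and \eqref{eq:C4}. Its derivatives are bounded by $C_\alpha\eta h^{-|\alpha|}$, so its $C^\nu$ norm is $O(\eta h^{-\nu})=O(1)$.
\end{itemize}
This gives the derivative bound. A small $c_0$ gives $\|g_\theta\|_{C^\nu}\le B$ and $|g_\theta|\le\frac14$.

Changing $\theta_{(I,Q)}$ from $0$ to $J$ changes $g_\theta$ by at most $c_0\eta$, and only in the interior of $(I\times J\times Q)\cup(I\times Q\times J)$. These sets are disjoint, so we have a bump family. For readability, fix $\gamma=(I,Q)$ and $x\in X_\gamma$. By Lemma~\ref{lem:game} it is enough to prove the next two claims.

\emph{If $\theta_\gamma=0$, the system is exactly feasible on $\{\chi_2=1\}$.} Put mass $\frac12$ at $y(x)$. Put mass $1/(2m)$ at the middle of the interval of each variable $w_\kappa(d_\kappa)$ and $\lambda_{\kappa\kappa'}(d_\kappa,d_{\kappa'})$. Put the remaining mass at an action with $b_1=1$. These variables then equal $1$, all others equal $0$, and $\bar\mu$ is the unit mass at $y(x)$. So \eqref{eq:C1} holds, and \eqref{eq:C2} holds by the definition of digits. Constraint \eqref{eq:C3} holds because $\{M^iy_c(x)\}\in[\frac14,\frac34]$ for $i\le\ell$. The only product $\varphi_{I'}(x)\varphi_{Q'}(\mu)$ that is nonzero has $(I',Q')=\gamma$, so every $C_J(x,\mu)$ is zero.

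\emph{If $\theta_\gamma=J\neq0$, the system is infeasible with slack $\xi$.} Suppose $\mu$ satisfies it with that slack. Then \eqref{eq:C1} and \eqref{eq:C2} hold up to $\xi/\omega\le\tau$, and \eqref{eq:C3} holds up to $\xi/\eta=1/(8q\ell)$. Since $M^{k+1}\tau\to0$, Lemma~\ref{lem:digits} gives $w_t(d_t)\ge1-o(1)$.

Consider the $q\ell$ functions $\psi=\psi_{c,i,v}$ for which $v$ is the digit of $Q$ at position $(c,i)$. Each satisfies $\int(1-\psi)\,d\bar\mu\le1/(8q\ell)+o(1)$. Their product vanishes outside $Q$, and on $Q$ the factors of depth $\ell$ multiply to $\varphi_Q$. Hence $\varphi_Q\ge\prod\psi\ge1-\sum(1-\psi)$, and for large $M$,
\begin{equation}\label{eq:concentrated}
\int\varphi_Q\,d\bar\mu\ge\tfrac12.
\end{equation}
Now $\bar\mu\le2\mu$, and $\varphi_I(x)=1$ by \eqref{eq:regular}. All terms of \eqref{eq:C4} are nonnegative, so $C_J(x,\mu)\ge\eta/4>\xi$. This is a contradiction.
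\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} In the first branch of Algorithm~\ref{alg}, Hoeffding's inequality, a union bound and \eqref{eq:interp} give $\|\hat g-g\|_\infty\le\eps/4$ with probability at least $1-\delta$. This branch uses $O(n_0\eps^{-D/\nu})$ comparisons.

In the second branch, fix $x\in\X_0$ and drop it from the subscripts. By \eqref{eq:interp}, $|\hat u_t|\le C$. The conditional mean of $\hat u_t$ given the past is $\I_h[g(x,\cdot,\mu_t)]$, which is within $Ch^\nu$ of $g(x,\cdot,\mu_t)$. The regret bound for exponential weights \citep{freund1999} says that for every $a\in\A_0$,
\[
\sum_t\big(\hat u_t(a)-\hat u_t(\mu_t)\big)\le C\sqrt{n_0\log|\A_0|}.
\]
Apply Azuma's inequality and use $g(x,\mu_t,\mu_t)=0$. With probability at least $1-\delta$, for all $x\in\X_0$ and $a\in\A_0$,
\[
g(x,a,\pi(x))\le Ch^\nu+C\sqrt{\log(|\X_0||\A_0|/\delta)/n_0}\le\eps/2.
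\]
Rounding $x$ and $a$ adds at most $\eps/2$. This branch uses $O(n_0\eps^{-p/\min(\nu,1)-q/\nu})$ comparisons. In both branches the count is $O(n_0\eps^{-d_*/\nu})$.

\emph{Lower bound.} For $\nu\le1$, use Lemma~\ref{lem:reward}. For $\nu>1$, the family of Lemma~\ref{lem:family} has
\[
\eps_M=\Theta(M^{-\nu\ell}),\qquad\Delta=O(\eps_M),\qquad NR\ge cM^{(p+q)\ell+n}.
\]
Consecutive values of $\eps_M$ have bounded ratio, $V$ does not depend on $M$, and $\Tsup,\Tavg$ are monotone in $\eps$. Lemma~\ref{lem:testing}(b) and (c) therefore give, for all small $\eps$,
\[
\Tsup(\eps)\ge c\,\eps^{-2-(p+q+n/\ell)/\nu}\log\tfrac1\eps,\qquad \Tavg(\eps)\ge c\,\eps^{-2-(p+q+n/\ell)/\nu}.
\]
As $\ell\to\infty$, $n/\ell\to\min\{q,p(\nu-1)\}=d_*-p-q$. If $\nu>1+q/p$, then $n=q\ell$ for a fixed large $\ell$, and the bound on $\Tsup$ matches the upper bound up to a constant.
\end{proof}

\section{Proof of Theorem~\ref{thm:kernels}}\label{a:kernels}

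\subsection{Mat\'ern kernels}

The error bound in \eqref{eq:interp} also holds with the Mat\'ern-$\nu$ norm. This follows by scaling from the Sobolev embedding and the Bramble--Hilbert lemma \citep{dupont1980}. Fixing some coordinates does not increase the Mat\'ern norm, and $g$ is Lipschitz because $\nu>1$. The analysis of Algorithm~\ref{alg} is therefore unchanged.

For the lower bound, the functions in \eqref{eq:C3} oscillate too much to have bounded $H^s$ norm. We replace them by two moment conditions per action coordinate. Since $\nu>3$, we may take $\ell$ so large that $k\ge3\ell$. Let $\mathcal T_c$ be the set of $t$ whose chosen action position lies in coordinate $c$. Then
\[
y_c(x)=y_c^0+\sum_{t\in\mathcal T_c}M^{-i_t}d_t,
\]
where $y^0_c\in[0,1]$ does not depend on $x$. In place of \eqref{eq:C3} we impose, with weight $\omega$,
\begin{equation}\label{eq:moments}
\begin{aligned}
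\int(b_c-y^0_c)\,d\bar\mu&=\sum_{t\in\mathcal T_c}M^{-i_t}\sum_uu\,w_t(u),\\
\int(b_c-y^0_c)^2\,d\bar\mu&=\sum_{t,t'\in\mathcal T_c}M^{-i_t-i_{t'}}\sum_{u,v}uv\,\lambda_{tt'}(u,v).
\end{aligned}
\end{equation}
These constraints have bounded coefficients, so they belong to the first term in the proof of Lemma~\ref{lem:family}, whose $H^s$ norm is $O(1)$. By \eqref{eq:norms}, a single bump from \eqref{eq:C4} has $H^s$ norm $O(\eta h^{-s}h^{D/2})=O(1)$. For small $c_0$, Assumption~\ref{ass:kernel} therefore holds whenever $\theta$ has at most one nonzero entry.

The exactly feasible distribution in Lemma~\ref{lem:family} satisfies \eqref{eq:moments}. For readability it remains to derive \eqref{eq:concentrated} when \eqref{eq:C1}, \eqref{eq:C2} and \eqref{eq:moments} hold up to $\tau$. Expanding both sides and using \eqref{eq:C1} and \eqref{eq:moments} gives
\[
\int(b_c-y_c(x))^2\,d\bar\mu=\sum_{t,t'\in\mathcal T_c}M^{-i_t-i_{t'}}\sum_{u,v}(u-d_t)(v-d_{t'})\lambda_{tt'}(u,v)+O(M\tau).
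\]
Bound the product of $M^{-i_t}(u-d_t)$ and $M^{-i_{t'}}(v-d_{t'})$ by the mean of their squares. By \eqref{eq:C1} and Lemma~\ref{lem:digits},
\[
\sum_{u,v}(u-d_t)^2\lambda_{tt'}(u,v)\le M\sum_u|u-d_t|w_t(u)+M^3\tau\le CM^{j_t+2}\tau,
\]
and likewise for $v$ and $t'$. So the integral is at most $C\tau(M+\sum_tM^{j_t-2i_t+2})$.

The order of the positions in \eqref{eq:depths} pairs the least accurate context digits with the least significant action digits. Indeed,
\[
j_t+2(\ell-i_t)\le\ell+1+\frac tp+\frac{2(n-t)}q\le1+\max\Big\{\ell+\frac{2n}q,\ \ell+\frac np\Big\}\le k+1.
\]
Hence the integral is at most $C\tau M^{k+3-2\ell}=Ch^2/M$. Since $\varphi_Q=1$ within $\ell_\infty$ distance $h/4$ of $y(x)$, Markov's inequality yields \eqref{eq:concentrated}.

Lemma~\ref{lem:testing}(a) now gives $\Tsup(\eps)\ge c\,\eps^{-2-(p+q+n/\ell)/\nu}$. Let $\ell\to\infty$. \qed

\subsection{The squared exponential kernel}

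Write $L=\log(1/\eps)$. By Cauchy--Schwarz, $g$ extends to an entire function with $|g(z)|\le Be^{|\operatorname{Im}z|^2}$. Tensor-product Chebyshev interpolation of degree $O(L)$ therefore has error at most $\eps/8$. It uses $O(L^D)$ nodes and amplifies errors at the nodes by $O(\log^DL)$. Estimating the node values and applying \eqref{eq:plugin} takes $\eps^{-2}L^{D+o(1)}$ comparisons.

For the lower bound, fix $\zeta\in(0,1)$. Take the family of Lemma~\ref{lem:family} with $\nu=q+2$ and with $\ell$ so large that $n=q\ell$. Choose $M$ so that $1/h=\Theta(L^{1-\zeta})$, and put $m_0=\lfloor L^{1-\zeta/2}\rfloor$. By the derivative bounds of that lemma and Jackson's theorem, for any fixed $j$ there is a polynomial $P_\theta$ of degree at most $m_0$ in each variable with
\[
\|e^{-|z|^2/2}P_\theta-g_\theta\|_\infty\le C_j(m_0h)^{-j}=O(L^{-j\zeta/2}).
\]
Antisymmetrizing $P_\theta$ in $(a,b)$ preserves this bound. A polynomial of this degree that is bounded on the cube has coefficients of size $e^{O(m_0)}$. So the RKHS norm of $e^{-|z|^2/2}P_\theta$ is at most $e^{O(m_0\log m_0)}=\eps^{-o(1)}$.

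Let $A=2\eps/\eps_M=\eps L^{O(1)}$ and $\tilde g_\theta=Ae^{-|z|^2/2}P_\theta$. For a large fixed $j$ and all small $\eps$, the function $\tilde g_\theta$ satisfies Assumption~\ref{ass:kernel}, and $\|\tilde g_\theta-Ag_\theta\|_\infty\le\eps L^{-D}$.

Consider an algorithm that achieves $\subopt(\pi)\le\eps$ with probability at least $3/4$ on every $\tilde g_\theta$. We may assume $T\le\eps^{-2}L^D$, since otherwise there is nothing to prove. The laws of its runs on $\tilde g_\theta$ and on $Ag_\theta$ then have KL divergence at most $6T\eps^2L^{-2D}=o(1)$. So on $Ag_\theta$ it achieves $\subopt(\pi)\le2\eps=A\eps_M$ with probability at least $2/3$. The $Ag_\theta$ form an $A\eps_M$-readable bump family with $\Delta=O(\eps)$ and $NR\ge ch^{-D}$. Lemma~\ref{lem:testing}(a) gives $T\ge c\,\eps^{-2}L^{(1-\zeta)D}$, and $\zeta$ was arbitrary. \qed

\subsection{Affine dependence on a scalar context}

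Estimating the two matrices $g(0,\cdot,\cdot)$ and $g(1,\cdot,\cdot)$ takes $O(K^2\eps^{-2}\log K)$ comparisons. Alternatively, $g$ is $1$-Lipschitz in $x$, so we can run self-play on $O(1/\eps)$ contexts with all $K$ actions as nodes. That takes $O(K\eps^{-3}\log(K/\eps))$ comparisons.

For the lower bound, let $c_0=\frac18$ and $\xi=96\eps\le\frac13$. Put $N=\min\{\lfloor K/4\rfloor,\lfloor1/(2\xi)\rfloor\}$ and $R=K-2N-1\ge K/4$. We use \eqref{eq:game} with indicator functions. There are $N$ actions $u\in[N]$ with $\chi_2=1$, one action with $\chi_3=1$, and one action with $\chi_1=1$ for each of the constraints
\[
C_v(x,u)=\sign(u-v)\,(u/N-x)\quad(v\in[N]),\qquad C'_J(x,u)=3\xi\,\one\{\theta_u=J\}\quad(J\in[R]).
\]
This is a bump family with $\Delta=O(\eps)$, and it is affine in $x$.

Let $X_\gamma=\{\gamma/N\}$. If $\theta_\gamma=0$, the unit mass at $u=\gamma$ is exactly feasible at this context. If $\theta_\gamma=J\ne0$, then $C_\gamma(x,\mu)\le\xi$ forces $\mu(\{\gamma\})\ge1-N\xi\ge\frac12$, and then $C'_J(x,\mu)>\xi$. By Lemma~\ref{lem:game} the family is $\eps$-readable, and Lemma~\ref{lem:testing}(a) gives $T\ge cNR/\eps^2$. \qed

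\section{Proof of Theorem~\ref{thm:pop}}\label{a:pop}

The lower bound is Lemma~\ref{lem:reward}. For the upper bound, it suffices by \eqref{eq:plugin} to estimate $f$ to uniform accuracy $\eps/4$.

Multiply $\sigma$ by a fixed smooth cutoff that equals $1$ on $[-2B,2B]$. Fourier inversion gives
\begin{equation}\label{eq:fourier}
\sigma(r(x,a)-r(x,b))=\int_{\mathbb R}\hat\sigma(t)\,e^{itr(x,a)}e^{-itr(x,b)}\,dt,\qquad|\hat\sigma(t)|\le C(1+|t|)^{-2\lceil\nu\rceil-2}.
\end{equation}
By the chain rule, $\|e^{\pm itr}\|_{C^\nu}\le C(1+|t|)^{\lceil\nu\rceil}$. The product of the norms of the two factors is therefore integrable against $|\hat\sigma|$, uniformly over raters. In particular $\|f\|_{C^\nu}\le C$.

Let $P_j=\I_{2^{-j}}$ on $\A$ and $P_{-1}=0$. For an integer $L\ge1$, the operator of \citet{smolyak1963} is
\[
\mathcal S=\sum_{j=0}^L(P_j-P_{j-1})\otimes P_{L-j}.
\]
It evaluates a function at $O(L2^{Lq})$ action pairs and amplifies errors at those pairs by $O(L)$. For a product of two functions on $\A$,
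\[
u\otimes v-\mathcal S(u\otimes v)=(u-P_Lu)\otimes v+\sum_{j=0}^L(P_j-P_{j-1})u\otimes(v-P_{L-j}v).
\]
By \eqref{eq:interp}, this has sup norm at most $CL2^{-L\nu}\|u\|_{C^\nu}\|v\|_{C^\nu}$. Integrate over $t$ in \eqref{eq:fourier} and then over raters. We obtain $\|f(x,\cdot,\cdot)-\mathcal Sf(x,\cdot,\cdot)\|_\infty\le CL2^{-L\nu}$ for every $x$.

Finally, let $\I$ denote $\I_{2^{-L}}$ acting on $x$. Since $f-\I\mathcal Sf=(f-\I f)+\I(f-\mathcal Sf)$, we have $\|f-\I\mathcal Sf\|_\infty\le CL2^{-L\nu}$. Take the least $L$ for which this is at most $\eps/8$, so that $L=O(\log\frac1\eps)$ and $2^L=O((L/\eps)^{1/\nu})$. The operator $\I\mathcal S$ uses $O(L2^{L(p+q)})$ nodes. Querying each of them $CL^2\eps^{-2}\log\frac1{\eps\delta}$ times adds error at most $\eps/8$ with probability at least $1-\delta$. The total is $\eps^{-2-(p+q)/\nu}$ comparisons up to logarithmic factors. \qed

\end{document}
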